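# Distribution-free critical values for the spatial signed-rank test in infinite dimensional spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** One table of critical values serves the Wilcoxon signed-rank test under all continuous symmetric distributions. For paired data in a Hilbert space, the limiting null distribution of the spatial signed-rank statistic depends on an unknown covariance operator. In this paper, we ask how large a critical value must be in order to be valid for every symmetric distribution. We find the sharp trade-off between the largest eigenvalue and the trace of that operator. From it, we show that for every level $\alpha\le0.01$, the univariate chi-square critical value $x_\alpha$ has to be replaced by exactly
$$q\coth q+\frac{q^2}{2\sinh^2q},\qquad\text{where}\quad \coth q-\frac1q=1-\frac1{x_\alpha}.$$
The univariate critical value is invalid at every level, but its worst-case asymptotic size exceeds $\alpha$ by only $\{2\pi^2+o(1)\}\alpha^5\log^3(1/\alpha)$ as $\alpha\to0$. At the 5% level, the familiar factor 1.96 has to be replaced by a number between 1.9608 and 2. We also give finite sample bounds, which are uniform in the dimension and require neither moments nor identical distributions.

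## 1 Introduction

For univariate paired samples, the null distribution of the Wilcoxon signed-rank statistic is the same for all continuous symmetric laws of the differences. This property is lost by the spatial signed-rank statistic in $\mathbb R^d$, which Möttönen and Oja (1995) and Möttönen et al. (1997) standardize by an estimated covariance matrix. Deb et al. (2021) and Huang and Sen (2023) obtained exactly distribution-free tests in $\mathbb R^d$ by replacing spatial ranks with ranks based on optimal transport.

For functional data, the estimated covariance operator cannot be inverted. Chakraborty and Chaudhuri (2014) therefore proposed rejecting for large values of the norm of the unstandardized spatial sign or signed-rank statistic. In a Hilbert space, the squared norms converge to weighted sums of chi-square variables, and these authors find critical values by estimating the weights and simulating. Chakraborty and Chaudhuri (2015) treated the two sample problem. Chowdhury and Chaudhuri (2022) added bootstrap and permutation implementations for several samples, and Chakraborty and Das (2026) studied Berry–Esseen bounds and the bootstrap for norms of Hilbert space valued $U$-statistics. These calibrations all depend on the data.

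A fixed critical value can instead be obtained by maximizing over the null hypothesis, as Efron (1969) and Pinelis (1994) did for Student's and Hotelling's statistics under symmetry. The result closest to ours is due to Székely and Bakirov (2003). They showed that at levels up to 0.215, the least favourable weighted sum of chi-square variables with mean one is a single $\chi^2_1$ variable. Székely et al. (2007) used this to calibrate distance covariance. Since spatial signs have norm at most one, it also shows that the univariate critical value is asymptotically valid for the spatial *sign* test. It does not settle the matter for signed ranks, whose total variance can approach $3/2$ times its univariate value.

In this paper, we solve the corresponding problem for the spatial signed-rank test. To our knowledge, it has not been considered before. In Sect. 2, we show that any gain in total variance forces a loss in the largest eigenvalue, and we find the exact trade-off by solving an energy maximization problem in closed form. In Sect. 3, we deduce the smallest distribution-free critical value at all levels $\alpha\le0.01$, and close bounds at the 5% level. Finite samples are treated in Sect. 4.

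## 2 The covariance operator of spatial signed ranks

Let $\mathcal X$ be an infinite dimensional separable real Hilbert space. Put $\mathbf S_{\mathbf w}=\mathbf w/\|\mathbf w\|$ for $\mathbf w\ne\mathbf0$ and $\mathbf S_{\mathbf 0}=\mathbf0$. Let $\mathbf W_1,\dots,\mathbf W_n$ be the differences of i.i.d. paired observations. Our null hypothesis is that their law $P$ is symmetric about zero, as it is for exchangeable pairs. The spatial signed-rank statistic is $\mathbf T_{SR}=\binom n2^{-1}\sum_{i<j}\mathbf S_{\mathbf W_i+\mathbf W_j}$, and we normalize it as
$$Q_n=\frac{3(n-1)^2}{4n}\|\mathbf T_{SR}\|^2=\frac3{n^3}\Big\|\sum_{i<j}\mathbf S_{\mathbf W_i+\mathbf W_j}\Big\|^2 .$$

Let $\boldsymbol\Psi_{\mathbf w}=E(\mathbf S_{\mathbf w-\mathbf W_1})$ be the spatial rank, and let $\boldsymbol\Gamma_P=3E(\boldsymbol\Psi_{\mathbf W_1}\otimes\boldsymbol\Psi_{\mathbf W_1})$. By Thm. 1 of Chakraborty and Chaudhuri (2014), under the null hypothesis $n^{1/2}\mathbf T_{SR}$ has a centered Gaussian limit with covariance $4\boldsymbol\Gamma_P/3$. So $Q_n$ converges weakly to $\sum_k\gamma_kZ_k^2$, where the $\gamma_k$'s are the eigenvalues of $\boldsymbol\Gamma_P$. Here and below, the $Z_k$'s are independent $N(0,1)$ variables. For a nonatomic $P$ on a line, the limit is $\chi_1^2$.

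Our upper bounds hold for a larger class of operators, which will be needed in Sect. 4. Throughout this section, a prime denotes an independent copy.

**Definition 1.** An operator $\boldsymbol\Gamma$ is a *score operator* if $\boldsymbol\Gamma=3E(\mathbf R\otimes\mathbf R)$ with $\mathbf R=E\{\mathbf K(\xi,\xi')\mid\xi\}$. Here, $\xi$ is any random element, and $\mathbf K$ is a measurable $\mathcal X$-valued kernel with $\mathbf K(\xi,\xi')=-\mathbf K(\xi',\xi)$ and $\|\mathbf K\|\le1$. We write $\gamma_1\ge\gamma_2\ge\cdots$ for its eigenvalues, and
$$\tau=\sum_{k\ge2}\gamma_k,\qquad s^2=\sum_{k\ge2}\gamma_k^2 .$$

Every $\boldsymbol\Gamma_P$ is a score operator. By antisymmetry, $E(\mathbf R)=\mathbf0$, and for any bounded $\mathbf g=\mathbf g(\xi)$,
$$2E\langle\mathbf g,\mathbf R\rangle=E\langle\mathbf g-\mathbf g',\mathbf K(\xi,\xi')\rangle\le E\|\mathbf g-\mathbf g'\|.\tag{1}$$

**Lemma 1.** *Every score operator satisfies $\gamma_1\le1$, $\gamma_1+\gamma_2\le\pi^2/8$ and $\gamma_1+\tau\le3/2$.*

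*Proof.* A real variable $U$ with quantile function $F^{-1}$ satisfies the classical inequality (see Glasser (1962))
$$E|U-U'|=2\int_0^1F^{-1}(u)(2u-1)\,du\le2\{\mathrm{Var}(U)/3\}^{1/2}.$$
In (1), let $\mathbf g$ be the projection of $\mathbf R$ on the first eigenvector, on the first two eigenvectors, or on $\mathcal X$. With $\sigma^2=E\|\mathbf g\|^2$, the left hand side is $2\sigma^2$. The right hand side is at most $2\sigma/\sqrt3$ in the first case and $\sqrt2\sigma$ in the third. In a plane, $\|\mathbf v\|$ is $\pi/2$ times the average of $|\langle\mathbf v,\boldsymbol\omega\rangle|$ over the unit circle. So in the second case, the right hand side is at most $(\pi/2)(2/\sqrt3)(\sigma/\sqrt2)$. Solving for $3\sigma^2$ gives the three bounds. ∎

### 2.1 The largest eigenvalue and the trace

The Langevin function $\coth q-1/q$ increases from 0 to 1 on $(0,\infty)$. So for each $x>1$, there is a unique $q>0$ with $\coth q-1/q=1-1/x$. Put
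$$c=\coth q,\qquad b=q/x=1-(c-1)q,$$
$$\gamma_*(x)=cb^2,\qquad \tau_*(x)=\tfrac12(c-1)(3c+1)q^2,$$
and
$$\Lambda(x)=x\gamma_*(x)+\tau_*(x)=q\coth q+\frac{q^2}{2\sinh^2q}.\tag{2}$$
The curve $(\gamma_*,\tau_*)$ runs from $(0,3/2)$ to $(1,0)$. The next theorem shows that it is the sharp upper boundary for $(\gamma_1,\tau)$.

**Theorem 1.** *Let $x>1$.*

*(a) Every score operator satisfies $x\gamma_1+\tau\le\Lambda(x)$.*

*(b) There are symmetric nonatomic laws $P_m$ such that, for $\boldsymbol\Gamma_{P_m}$, the pair $(\gamma_1,\tau)$ converges to $(\gamma_*(x),\tau_*(x))$ and $\sum_k\gamma_kZ_k^2$ converges weakly to $\gamma_*(x)Z_1^2+\tau_*(x)$ as $m\to\infty$.*

*Proof.* (a) Let $\mathbf e$ be a unit eigenvector for $\gamma_1$. Define
$$A=x\langle\mathbf R,\mathbf e\rangle,\qquad \mathbf y=\mathbf R-\langle\mathbf R,\mathbf e\rangle\mathbf e,\qquad r=\|\mathbf y\|^2,\qquad \mathbf g=A\mathbf e+\mathbf y .$$
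Both $E\langle\mathbf g,\mathbf R\rangle$ and $E(A^2/x+r)$ equal $(x\gamma_1+\tau)/3$. Hence (1) gives
$$(x\gamma_1+\tau)/3\le E\|\mathbf g-\mathbf g'\|-E(A^2/x+r).\tag{3}$$

We first reduce the problem to a half plane. On $\mathbb R\times[0,\infty)$, let
$$d\{(a_1,r_1),(a_2,r_2)\}=\{(a_1-a_2)^2+r_1+r_2\}^{1/2}.$$
The kernel $k_\lambda=\exp(-\lambda d^2)$ is positive definite for each $\lambda>0$. As in Schoenberg (1938), we use
$$\sqrt v=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-\lambda v})\lambda^{-3/2}\,d\lambda.\tag{4}$$
With $p=(A,r)$, we have $\|\mathbf g-\mathbf g'\|^2=d^2(p,p')-2\langle\mathbf y,\mathbf y'\rangle$. Therefore,
$$Ed(p,p')-E\|\mathbf g-\mathbf g'\|=\frac1{2\sqrt\pi}\int_0^\infty E\big[k_\lambda(p,p')\{e^{2\lambda\langle\mathbf y,\mathbf y'\rangle}-1\}\big]\lambda^{-3/2}\,d\lambda .$$
Expand the exponential. Products of positive definite kernels are positive definite, so every term has nonnegative expectation. Keeping only the quadratic term, we get
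$$Ed(p,p')-E\|\mathbf g-\mathbf g'\|\ge L_2:=\tfrac12E\{\langle\mathbf y,\mathbf y'\rangle^2/d^3(p,p')\},\tag{5}$$
where $0/0=0$. Formula (4) and the positive definiteness of $k_\lambda$ also show that for any bounded random point $p_*$ of the half plane, independent of $p$,
$$Ed(p,p')\le2Ed(p,p_*)-Ed(p_*,p_*').\tag{6}$$

We now follow the usual potential theoretic method of verifying that a candidate maximizes an energy (see Björck (1956)). Let $V$ be uniform on $[-1,1]$, and take
$$p_*=(A_*,r_*)=(q\sqrt c\,V,\ \rho(V)),\qquad \rho(u)=q^2(c-1)\Big(\frac{c+1}2-u^2\Big).$$
Note that $\rho>0$ on $[-1,1]$ and $\rho(u)<0$ for $|u|\ge c$. Writing $a=q\sqrt c\,u$, we have
$$d^2\{(a,r),p_*\}=q^2D^2(u,V)+r-\rho(u),\tag{7}$$
where
$$D^2(u,v)=(u-cv)^2+(c^2-1)(1-v^2)=(v-cu)^2+(c^2-1)(1-u^2).$$
For $|v|\le1$ and $|u|\ne c$, $D$ is positive, and $D(u,\pm1)=|c\mp u|$. As functions of $v$, the antiderivatives of $1/D$ and $(v-cu)/D$ are $\log|v-cu+D|$ and $D$. So for $u\ge0$, $u\ne c$ (the case $u=1$ following by continuity),
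$$\ell(u):=E\frac1{D(u,V)}=\begin{cases}q,&u<c,\\ \operatorname{arccoth}u,&u>c,\end{cases}\qquad E\frac{V-cu}{D(u,V)}=-\min(u,c).\tag{8}$$
The function $\ell$ is even, and $\ell(u)<q$ for $|u|>c$.

Define
$$\Phi(a,r)=2Ed\{(a,r),p_*\}-a^2/x-r,\qquad \phi(u)=2qED(u,V)-q^2cu^2/x-\rho(u).$$
The inequality $2d\le2qD+(d^2-q^2D^2)/(qD)$ and (7) give, for $r\ge0$ and $|u|\ne c$,
$$\Phi(a,r)\le\phi(u)+\{r-\rho(u)\}\{\ell(u)/q-1\}\le\phi(u).$$
Indeed, the product vanishes for $|u|<c$ and is negative for $|u|>c$. Equality holds throughout when $|u|\le1$ and $r=\rho(u)$.

The function $\phi$ is even. Using $\partial D/\partial u=(u-cv)/D$ and (8), we find
$$\frac{d\phi/du}{2q}=c\{\min(u,c)-u\}+(c^2-1)u\{q-\ell(u)\}\qquad(u\ge0,\ u\ne c).$$
This vanishes for $u<c$. For $u>c$, it is $u$ times the function $c^2/u-c+(c^2-1)(q-\operatorname{arccoth}u)$. That function is zero at $u=c$ and has derivative $(c^2-u^2)/\{u^2(u^2-1)\}<0$. Thus $\Phi\le\phi(0)$ on the whole half plane, and $\Phi(p_*)=\phi(0)$.

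By (7) and (8), with $d=d(p_*,p_*')$,
$$E(1/d\mid p_*)=1,\qquad E\{(A_*-A_*')/d\mid p_*\}=\sqrt c\,bV=A_*/x.\tag{9}$$
Also, $3E(A_*^2/x^2)=\gamma_*(x)$ and $3E(r_*)=\tau_*(x)$. Writing $d=d^2/d$ and using symmetry, we obtain
$$Ed(p_*,p_*')=2E(A_*^2/x+r_*)=2\Lambda(x)/3 .$$
Hence $\phi(0)=E\Phi(p_*)=\Lambda(x)$. Combining (3), (5) and (6) gives
$$x\gamma_1+\tau+3(L_1+L_2)\le\Lambda(x),\qquad L_1:=E\{\Lambda(x)-\Phi(p)\}\ge0,\tag{10}$$
which proves (a).

(b) Let $\mathbf e_0,\mathbf e_1,\dots$ be orthonormal, and let $\boldsymbol\zeta$ be uniform on $\{\pm\mathbf e_1,\dots,\pm\mathbf e_m\}$ and independent of $V$. Let $P_m$ be the law of
$$\mathbf W=A_*\mathbf e_0+r_*^{1/2}\boldsymbol\zeta,$$
which is symmetric and nonatomic. We have $\|\mathbf W-\mathbf W'\|=d(p_*,p_*')$ unless $\boldsymbol\zeta'=\pm\boldsymbol\zeta$, an event of conditional probability $1/m$. In all cases, $\|\mathbf W-\mathbf W'\|\le\sqrt2\,d(p_*,p_*')$. So (9) and $E(\boldsymbol\zeta')=\mathbf0$ give
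$$\big\|\boldsymbol\Psi_{\mathbf W}-(A_*/x)\mathbf e_0-r_*^{1/2}\boldsymbol\zeta\big\|\le(1+\sqrt2)/m .$$
Thus $\boldsymbol\Gamma_{P_m}$ is within $O(1/m)$, in trace norm, of an operator having the eigenvalue $\gamma_*(x)$ once and $\tau_*(x)/m$ repeated $m$ times. The two ordered eigenvalue sequences then differ by $O(1/m)$ in $\ell_1$, and the law of large numbers completes the proof. ∎

By Thm. 1, $\Lambda(x)=\sup(x\gamma_1+\tau)$ over all score operators. Since $\gamma_1\le1$ and $\gamma_*>0$, $\Lambda$ is continuous and strictly increasing, and $\Lambda(x)-x$ is nonincreasing. For $q=1.795$, we have $x=1.9986\ldots$ and $\Lambda(x)-x=0.0863\ldots$. For $q=3.989$, we have $x=3.9999\ldots$ and $\Lambda(x)-x=0.0027\ldots$. Consequently, every score operator satisfies
$$2\gamma_1+\tau\le2.087,\qquad 4\gamma_1+\tau\le4.003.\tag{11}$$
Further, with $\epsilon=c-1\sim2e^{-2q}$, we have $\Lambda(x)=q+\epsilon q+\epsilon q^2+\epsilon^2q^2/2$ and $x=q+\epsilon q^2+O(\epsilon^2q^3)$. So
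$$\Lambda(x)-x\sim2xe^{-2x}\qquad\text{as }x\to\infty.\tag{12}$$

### 2.2 The effect of the remaining eigenvalues

In Thm. 1(b), the variance $\tau$ is spread thinly over many directions. Concentrating it in a few directions could increase the upper quantiles of $\sum_k\gamma_kZ_k^2$. The next theorem shows that concentration also has a cost, which will turn out to be larger than the gain.

**Theorem 2.** *If $x\ge6.6$, every score operator with $\gamma_2\le1/20$ satisfies*
$$x\gamma_1+\tau+s^2\le\Lambda(x).$$

*Proof.* We keep the notation of the previous proof. By (10), it is enough to show that $s^2\le3(L_1+L_2)$. Put $r_0=1/(15x)$.

Since $A_*$ is uniform on $[-q\sqrt c,q\sqrt c]$ and $c>1$,
$$\frac{\partial\Phi}{\partial r}(a,r)\le E\{(a-A_*)^2+r\}^{-1/2}-1\le\frac1q\operatorname{arcsinh}\frac q{\sqrt r}-1 .$$
For $x\ge6.6$, we have $q>6.59$ and $b>0.9999$. Hence
$$q\sqrt{30x}\le5.48\,q^{3/2}\le\sinh(0.8q).$$
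The last inequality reads $92.7\ldots\le97.4\ldots$ at $q=6.59$, and $q^{-3/2}\sinh(0.8q)$ increases for $q\ge2$. So $\partial\Phi/\partial r\le-1/5$ for $r\ge r_0/2$. As $\Phi(a,r_0/2)\le\Lambda(x)$, it follows that $\Lambda(x)-\Phi(a,r)\ge r/10$ for $r>r_0$. Thus $E(r;\,r>r_0)\le10L_1$.

Let $\mathbf H=E(\mathbf y\otimes\mathbf y)$. Its Hilbert–Schmidt norm is $h=s/3$, and its operator norm is $\gamma_2/3\le1/60$. Therefore,
$$h^2=E\langle\mathbf H\mathbf y,\mathbf y\rangle\le B+L_1/6,\qquad B:=E\{\langle\mathbf H\mathbf y,\mathbf y\rangle;\,r\le r_0\}.\tag{13}$$

The kernel $\kappa=d^{-3}/2=\pi^{-1/2}\int_0^\infty k_\lambda\lambda^{1/2}d\lambda$ is a mixture of positive definite kernels. Let $\mu$ be Lebesgue measure on the segment $[-x-1,x+1]\times\{r_0\}$, and let $\psi(p)=\int\kappa(p,\cdot)\,d\mu$. Consider the operator valued measures $E(\mathbf y\otimes\mathbf y;\,p\in\cdot\,)$ and $\mathbf H\mu$. We apply the Cauchy–Schwarz inequality to the bilinear form defined by $k_\lambda$ and the Hilbert–Schmidt inner product, and then to the integral over $\lambda$. This gives
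$$[E\{\langle\mathbf H\mathbf y,\mathbf y\rangle\psi(p)\}]^2\le L_2h^2\iint\kappa\,d\mu\,d\mu\le L_2h^2\,\frac{x+1}{r_0},$$
where we used $\int_{\mathbb R}(v^2+2r_0)^{-3/2}dv=1/r_0$.

Since $|A|\le x$, on the event $r\le r_0$ we have
$$\psi(p)\ge\int_0^1(v^2+2r_0)^{-3/2}dv=\frac1{2r_0(1+2r_0)^{1/2}} .$$
Hence $B^2\le4r_0(1+2r_0)(x+1)h^2L_2\le h^2L_2/3$, and so $B\le h^2/2+L_2/6$. Inserting this in (13) gives $h^2\le(L_1+L_2)/3$, as required. ∎

## 3 Critical values valid for all symmetric distributions

Let $f$ and $\bar F$ be the density and the survival function of $\chi_1^2$, and define $x_\alpha$ by $\bar F(x_\alpha)=\alpha$. For a nonnegative summable sequence $\mathbf a$, write $\mathcal T_t(\mathbf a)=\Pr(\sum_ka_kZ_k^2>t)$. Let $\boldsymbol\gamma=(\gamma_1,\gamma_2,\dots)$.

**Definition 2.** The *distribution-free critical value* $t_\alpha$ is the smallest $t$ such that $\mathcal T_t(\boldsymbol\gamma)\le\alpha$ for the eigenvalues of $\boldsymbol\Gamma_P$, for every symmetric $P$ on $\mathcal X$.

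We need two lemmas on tail probabilities.

**Lemma 2.** *Let $x>0$ and $\theta>(1+1/x)/2$ satisfy $f(x)(e^{\theta x}-1)\ge\theta$. If $\eta$ is independent of $Z_1$ and $E(e^{\theta\eta})<\infty$, then*
$$\Pr\{Z_1^2+\eta>x+\theta^{-1}\log E(e^{\theta\eta})\}\le\bar F(x).$$
*The conditions on $(x,\theta)$ hold for $(x_{0.05},1)$, and for $(x,3/4)$ whenever $x\ge6.6$.*

*Proof.* Let $\Delta(w)=\bar F(x-w)-\bar F(x)-f(x)(e^{\theta w}-1)/\theta$. For $w<x$, its derivative has the sign of
$$(1/2-\theta)w-\tfrac12\log(1-w/x).$$
This function is strictly convex, vanishes at zero with a negative slope, and tends to infinity as $w\uparrow x$. So on $(-\infty,x)$, $\Delta$ increases up to $w=0$, then decreases, and then increases. It decreases on $(x,\infty)$. Since $\Delta(0)=0$ and $\Delta(x)<0$, we have $\Delta\le0$. Put $w=\eta-\theta^{-1}\log E(e^{\theta\eta})$ and take expectations.

Finally, $f(x)(e^x-1)>1.3$ at $x=x_{0.05}=3.8414\ldots$. The function $f(x)(e^{3x/4}-1)$ exceeds $0.8$ at $x=6.6$ and increases thereafter. ∎

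The next proof uses the comparison theorem of Bakirov (1995), in the form given in Corollary 3 of Roosta-Khorasani and Székely (2015). It states that if $\boldsymbol\gamma$ and $\mathbf a$ are nonincreasing nonnegative summable sequences, and each partial sum of $\boldsymbol\gamma$ is at most the corresponding partial sum of $\mathbf a$, then $\mathcal T_t(\boldsymbol\gamma)\le\mathcal T_t(\mathbf a)$ for $t>2\sum_ka_k$.

**Lemma 3.** *Every score operator satisfies $\mathcal T_4(\boldsymbol\gamma)\le0.05$. If $\gamma_1\le0.84$, then $\mathcal T_t(\boldsymbol\gamma)<\bar F(t)$ for all $t\ge x_{0.01}$.*

*Proof.* Consider the polygonal path through
$$\mathbf v_0=(1,\,0.087,\,0),\qquad \mathbf v_1=(0.8,\,0.487,\,0),$$
$$\mathbf v_2=(0.617,\,0.617,\,0.236),\qquad \mathbf v_3=(0.587,\,0.587,\,0.326).$$
Let $\mathbf a$ be its point with $a_1=\max(\gamma_1,0.587)$. Then $a_1+a_2+a_3=2.087-a_1\le3/2$, and this sum is at least $\gamma_1+\tau$ by (11) and Lemma 1. On the three segments, $a_1+a_2$ is respectively equal to this sum, at least $1.234>\pi^2/8$, and equal to $2a_1$. So $a_1+a_2\ge\gamma_1+\gamma_2$. The comparison theorem gives $\mathcal T_t(\boldsymbol\gamma)\le\mathcal T_t(\mathbf a)$ for $t\ge4$.

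In polar coordinates, $\sum_{k\le j}a_kZ_k^2$ is a $\chi_j^2$ variable times an independent random convex combination of $a_1,\dots,a_j$. The function $v\mapsto\Pr(\chi_j^2>t/v)$ has derivative proportional to $v^{-j/2-1}e^{-t/(2v)}$, so it is convex for $v\le t/(j+2)$. Hence $\mathcal T_t$ is convex on $[0,t/4]^2\times\{0\}$ and on $[0,t/5]^3$ (cf. Bock et al. (1987)). For $t\ge4$, it is therefore convex on each segment of the path, and only end points need to be checked.

The same convexity gives, for $a_1,a_2\le t/4$,
$$\mathcal T_t(a_1,a_2,0)\le\tfrac12\{e^{-t/(2a_1)}+e^{-t/(2a_2)}\}.\tag{14}$$
Conditioning on $Z_3$ gives, for $a_3<a_1$,
$$\mathcal T_t(a_1,a_1,a_3)\le e^{-t/(2a_1)}(1-a_3/a_1)^{-1/2}.\tag{15}$$
For $t=4$, these bounds at $\mathbf v_1,\mathbf v_2,\mathbf v_3$ are less than $0.0493$, $0.0498$ and $0.0497$. At $\mathbf v_0$, Lemma 2 with $\theta=1$ and $\eta=0.087Z_2^2$ gives $\mathcal T_4\le0.05$, because $x_{0.05}-\frac12\log0.826<4$. This proves the first claim.

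If $\gamma_1\le0.84$, the end points to be checked are $(0.84,0.407,0)$, $\mathbf v_1$, $\mathbf v_2$ and $\mathbf v_3$. At $t=x_{0.01}=6.6348\ldots$, the bounds (14) and (15) are less than $0.0098$, $0.0085$, $0.0059$ and $0.0053$. When $t$ increases by $w$, each bound is multiplied by at most $e^{-w/1.68}$. On the other hand, $\bar F$ is multiplied by at least $e^{-0.576w}$, since $(\log f)'(t)=-(1+1/t)/2\ge-0.576$ in this range. As $1/1.68>0.576$, the second claim follows. ∎

**Theorem 3.** *(a) For every $\alpha\in(0,1)$, we have $t_\alpha>x_\alpha$. If $x_\alpha>1$, then $t_\alpha\ge\Lambda(x_\alpha)$.*

*(b) For every $\alpha\le0.01$, we have $t_\alpha=\Lambda(x_\alpha)$.*

*(c) We have $3.845<t_{0.05}\le4$, and so $1.9608<t_{0.05}^{1/2}\le2$.*

*The upper bounds in (b) and (c) hold for the corresponding quantiles under every score operator.*

*Proof.* (a) By Thm. 1(b), $t_\alpha\ge\gamma_*(x)x_\alpha+\tau_*(x)$ for every $x>1$. Taking $x=x_\alpha$ gives the second claim. As $x\to\infty$, we have $1-\gamma_*(x)=O(qe^{-2q})$ and $\tau_*(x)\sim4q^2e^{-2q}$. So the lower bound exceeds $x_\alpha$ for large $x$.

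(b) Let $x=x_\alpha>6.63$. Fix a score operator, and let $t$ be the $(1-\alpha)$ quantile of $\sum_k\gamma_kZ_k^2$. We must show that $t\le\Lambda(x)$. Since $\Lambda(x)>x$ by (12) and the monotonicity of $\Lambda(x)-x$, we may assume that $t>x$.

Put $\delta=1-\gamma_1$. Lemma 3 gives $\delta<0.16$, and (11) gives $\tau\le0.087+2\delta<0.407$. In particular, $\gamma_2/\gamma_1<2/3$. Apply Lemma 2 with $\theta=3/4$ and $\eta=\sum_{k\ge2}(\gamma_k/\gamma_1)Z_k^2$. Using $-\log(1-u)\le u+u^2/\{2(1-u)\}$, we get
$$t\le x\gamma_1-\frac{2\gamma_1}3\sum_{k\ge2}\log\Big(1-\frac{3\gamma_k}{2\gamma_1}\Big)\le x\gamma_1+\tau+\frac{3s^2}{4\gamma_1-6\gamma_2}.\tag{16}$$
As $t>x$, $\gamma_2\le\tau$ and $s\le\tau$, this implies
$$6.63\,\delta<\tau\Big(1+\frac{3\tau}{4\gamma_1-6\tau}\Big).\tag{17}$$

The factor in parentheses is less than $2.331$, so $\tau>2.84\,\delta$. The first inequality in (11) now gives $\delta<0.104$ and $\tau<0.295$. With these bounds, the factor is less than $1.49$, so $\tau>4.4\,\delta$. The second inequality in (11) then gives $\delta<0.0075$ and $\tau<0.033$.

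Thus $\gamma_2<1/20$, and the last term of (16) is at most $0.8s^2$. By Thm. 2,
$$t\le\Lambda(x)-s^2/5.\tag{18}$$
Together with (a), this proves (b).

(c) The upper bound is in Lemma 3. The lower bound follows from (a), since $\Lambda(x_{0.05})=3.84504\ldots$. ∎

At the 1% level, Thm. 3 replaces the univariate value $6.63490$ by $6.63492$. By (16) and (18), a sequence of laws whose quantiles approach $\Lambda(x_\alpha)$ must have $s\to0$, while $\tau$ stays away from zero. So for $\alpha\le0.01$, the worst case is never attained, and it cannot be approached within a subspace of bounded dimension.

### 3.1 The size of the test that uses the univariate table

Let $\bar\alpha$ be the supremum, over all symmetric $P$, of the asymptotic size of the test that rejects when $Q_n>x_\alpha$.

**Corollary 1.** *We have $\bar\alpha>\alpha$ for every $\alpha\in(0,1)$. If $x_\alpha\ge\Lambda(x_{0.01})$, then $\bar\alpha=\bar F\{\Lambda^{-1}(x_\alpha)\}$. As $\alpha\to0$,*
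$$\bar\alpha-\alpha\sim2\pi^2\alpha^5\log^3(1/\alpha).$$

*Proof.* The first claim restates Thm. 3(a). Let $x=\Lambda^{-1}(x_\alpha)$. Thm. 3(b) at level $\bar F(x)$ gives $\bar\alpha\le\bar F(x)$, and the laws in Thm. 1(b) give the reverse inequality.

By (12), $x_\alpha-x\sim2x_\alpha e^{-2x_\alpha}$. Also, $\alpha\sim2f(x_\alpha)=\{2/(\pi x_\alpha)\}^{1/2}e^{-x_\alpha/2}$. Hence
$$\bar\alpha-\alpha\sim\alpha x_\alpha e^{-2x_\alpha}\sim\pi^2\alpha^5x_\alpha^3/4,$$
and $x_\alpha\sim2\log(1/\alpha)$. ∎

## 4 Finite sample behaviour of the test

The critical values above were defined through limits for fixed $P$. We now show that their validity is uniform, and that it extends to differences with unequal distributions.

**Theorem 4.** *Let $n\ge2$, and let $\mathbf W_1,\dots,\mathbf W_n$ be independent random elements of $\mathcal X$, each symmetric about zero.*

*(a) There is an absolute constant $C$ such that*
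$$\Pr\{Q_n>\Lambda(x_\alpha)\}\le\alpha+Cn^{-1/5}\quad\text{for all }\alpha\le0.01,$$
$$\Pr(Q_n>4)\le0.05+Cn^{-1/5}.$$

*(b) For all $t\ge1$, $\Pr(Q_n>t)\le(2et)^{1/2}e^{-t/2}$.*

*Proof.* By symmetry, it is enough to treat $\mathbf W_i=\varepsilon_i\mathbf w_i$, where the $\mathbf w_i$'s are fixed and the $\varepsilon_i$'s are independent uniform signs. Since
$$\mathbf S_{\varepsilon_i\mathbf w_i+\varepsilon_j\mathbf w_j}=\frac{\varepsilon_i+\varepsilon_j}2\,\mathbf S_{\mathbf w_i+\mathbf w_j}+\frac{\varepsilon_i-\varepsilon_j}2\,\mathbf S_{\mathbf w_i-\mathbf w_j},$$
we have $Q_n=\|\sum_i\varepsilon_i\mathbf b_i\|^2$, where
$$\mathbf b_i=(3/n)^{1/2}\mathbf R_i,\qquad \mathbf R_i=\frac1{2n}\sum_{j\ne i}(\mathbf S_{\mathbf w_i+\mathbf w_j}+\mathbf S_{\mathbf w_i-\mathbf w_j}).$$
Let $\xi$ be uniform on $\{1,\dots,n\}\times\{-1,1\}$, and put $\mathbf K\{(i,\sigma),(j,\tilde\sigma)\}=1(i\ne j)\,\mathbf S_{\sigma\mathbf w_i-\tilde\sigma\mathbf w_j}$. In Definition 1, this kernel gives $\mathbf R=\sigma\mathbf R_i$ at $\xi=(i,\sigma)$. So $\sum_i\mathbf b_i\otimes\mathbf b_i$ is a score operator. It is the covariance of $\mathbf G=\sum_iZ_i\mathbf b_i$.

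(a) Let $z\ge2$ and $0<\epsilon\le1/8$. Choose a fixed smooth $\chi:\mathbb R\to[0,1]$ that is zero on $(-\infty,-1]$ and one on $[0,\infty)$. The derivatives of the norm up to order four are bounded by absolute constants outside the unit ball. So the fourth derivative of $\mathbf v\mapsto\chi\{(\|\mathbf v\|-z)/\epsilon\}$ is at most $C_1\epsilon^{-4}$.

Following Lindeberg's method, replace the $\varepsilon_i$'s by the $Z_i$'s one at a time. Their first three moments agree, and $\sum_i\|\mathbf b_i\|^4\le9/n$. Hence
$$\Pr(Q_n>z^2)\le\Pr(\|\mathbf G\|>z-\epsilon)+C_2/(n\epsilon^4).$$
The distribution function $M$ of $\|\mathbf G\|$ is log-concave (Borell (1974)). By Lemma 1 and Markov's inequality, $M(\sqrt3)\ge1/2$. Therefore,
$$M(z)-M(z-\epsilon)\le\log\frac{M(z)}{M(z-\epsilon)}\le\frac{\epsilon\log2}{z-\epsilon-\sqrt3}\le5\epsilon .$$
Take $\epsilon=n^{-1/5}/8$ and apply Thm. 3 to $\|\mathbf G\|^2$.

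(b) Let $\mathbf N$ be a standard Gaussian vector in the span of the $\mathbf b_i$'s. For $0\le\lambda<1/2$, the inequality $\cosh v\le e^{v^2/2}$ gives
$$E(e^{\lambda Q_n})=E\prod_i\cosh\{(2\lambda)^{1/2}\langle\mathbf N,\mathbf b_i\rangle\}\le\prod_k(1-2\lambda\gamma_k)^{-1/2}.$$
By Lemma 1, $\boldsymbol\gamma$ is weakly majorized by $(1,1/2)$. So the product is at most $\{(1-2\lambda)(1-\lambda)\}^{-1/2}$. Apply Markov's inequality with $2\lambda=1-1/t$. ∎

Thms. 1(b) and 4(a) together show that for $\alpha\le0.01$, the largest size of the test $Q_n>\Lambda(x_\alpha)$ over all symmetric laws converges to exactly $\alpha$ as $n\to\infty$.

## Concluding remarks

In this paper, we have shown that the spatial signed-rank test can be calibrated in any separable Hilbert space without estimating a covariance operator, simulating or resampling. The univariate critical value is always too small, but at levels $\alpha\le0.01$ the required correction is minute, and we have found it exactly. The test that rejects when $Q_n>4$ has asymptotic level 5% under every symmetric law. Inverting these tests gives distribution-free asymptotic confidence regions for the center of symmetry.

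The upper bounds in Thm. 3 do not use the symmetry of $P$. For samples of sizes $m$ and $n$ from a common law $P$, the squared norm of the Wilcoxon–Mann–Whitney type statistic of Chakraborty and Chaudhuri (2015), multiplied by $3mn/(m+n)$, has the same limit $\sum_k\gamma_kZ_k^2$. So Thm. 3 and Corollary 1 hold for that test as well.

A fixed critical value is conservative when the spectrum of $\boldsymbol\Gamma_P$ is flat, and a data dependent calibration is then more powerful. We have not proved the equality $t_\alpha=\Lambda(x_\alpha)$ for $\alpha>0.01$. We expect it to hold at the 5% level, where it would give $t_{0.05}^{1/2}=1.96088$ to five decimal places. Our arguments also rely on the inner product, and they leave open the corresponding problem in smooth Banach spaces.

## References

Bakirov, N. K. (1995). Comparison theorems for distribution functions of quadratic forms of Gaussian vectors. *Theory Probab. Appl.* 40, 340–348.

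Björck, G. (1956). Distributions of positive mass, which maximize a certain generalized energy integral. *Ark. Mat.* 3, 255–269.

Bock, M. E., Diaconis, P., Huffer, F. W. and Perlman, M. D. (1987). Inequalities for linear combinations of gamma random variables. *Canad. J. Statist.* 15, 387–395.

Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* 12, 239–252.

Chakraborty, A. and Chaudhuri, P. (2014). Paired sample tests in infinite dimensional spaces. arXiv:1411.6219.

Chakraborty, A. and Chaudhuri, P. (2015). A Wilcoxon–Mann–Whitney-type test for infinite-dimensional data. *Biometrika* 102, 239–246.

Chakraborty, N. and Das, S. (2026). Berry–Esseen bounds and bootstrap approximations for the Hilbert-space norm of $U$-statistics. arXiv:2608.25463.

Chowdhury, J. and Chaudhuri, P. (2022). Multi-sample comparison using spatial signs for infinite dimensional data. arXiv:2207.12025.

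Deb, N., Bhattacharya, B. B. and Sen, B. (2021). Pitman efficiency lower bounds for multivariate distribution-free tests based on optimal transport. arXiv:2104.01986.

Efron, B. (1969). Student's $t$-test under symmetry conditions. *J. Amer. Statist. Assoc.* 64, 1278–1302.

Glasser, G. J. (1962). Variance formulas for the mean difference and coefficient of concentration. *J. Amer. Statist. Assoc.* 57, 648–654.

Huang, Z. and Sen, B. (2023). Multivariate symmetry: distribution-free testing via optimal transport. arXiv:2305.01839.

Möttönen, J. and Oja, H. (1995). Multivariate spatial sign and rank methods. *J. Nonparametr. Stat.* 5, 201–213.

Möttönen, J., Oja, H. and Tienari, J. (1997). On the efficiency of multivariate spatial sign and rank tests. *Ann. Statist.* 25, 542–552.

Pinelis, I. (1994). Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition. *Ann. Statist.* 22, 357–368.

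Roosta-Khorasani, F. and Székely, G. J. (2015). Schur properties of convolutions of gamma random variables. *Metrika* 78, 997–1014. arXiv:1601.04731.

Schoenberg, I. J. (1938). Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.* 44, 522–536.

Székely, G. J. and Bakirov, N. K. (2003). Extremal probabilities for Gaussian quadratic forms. *Probab. Theory Related Fields* 126, 184–202.

Székely, G. J., Rizzo, M. L. and Bakirov, N. K. (2007). Measuring and testing dependence by correlation of distances. *Ann. Statist.* 35, 2769–2794.
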